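# Near-Optimal Communication Complexity of Federated Hypergradients under Tame Block Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower-level constraints make the solution map of a federated bilevel problem nonsmooth. Known rates for differentiating this map rely on a constraint qualification, active-set identification, or the distance to the nearest kink. We show that a finiteness property of the constraints can replace all three. We consider smooth objectives and a strongly convex lower level with condition number $\kappa$ and Lipschitz Hessian. The feasible set is a product of arbitrarily many convex blocks from one semialgebraic, or more generally o-minimal, family. The blocks may move with the upper-level variable if their projections move Lipschitz continuously. Errors are measured in mean square at a uniformly random upper-level point.

We prove three results. (i) The derivative of the solution map is Hölder continuous in mean square, with exponent of order $1/(\sqrt\kappa\log2\kappa)$ and constants independent of the number of blocks. (ii) With exact oracles and full participation, implicit differentiation reaches error $\varepsilon$ in $O(\kappa\log(2\kappa)\log(n\Lambda/\varepsilon))$ rounds. Here $n$ is the upper-level dimension, $\Lambda$ bounds the data, and the hidden constant depends only on the family. (iii) For every non-affine closed convex block and $\kappa\ge16$, randomized methods need $\Omega(\kappa\log(1/\varepsilon))$ rounds in high dimension, for any fixed number of local steps.

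## 1 Introduction

In federated bilevel optimization, $m$ clients hold functions $f_i,h_i$ and seek to minimize

$$F(x)=f(x,y(x)),\qquad y(x)=\operatorname*{argmin}_{y\in Y(x)}h(x,y),\tag{GFBO}$$

where $f=\frac1m\sum_if_i$, $h=\frac1m\sum_ih_i$, $x\in\mathbb R^n$ and $y\in\mathbb R^{\tilde n}$. Without constraints, the standard tool is the hypergradient $\nabla F$ (Tarzanagh et al., 2022). Computing it requires a lower-level solve and a linear solve, each costing $O(\sqrt\kappa\log(1/\varepsilon))$ rounds with acceleration.

With constraints, $y(\cdot)$ is in general only Lipschitz. For this reason Anonymous (2027), following Qiu et al. (2023), replace the hypergradient by a smoothed zeroth-order estimate. They assume that the projection onto $Y(x)$ is Lipschitz in $x$, and they verify this for several concrete sets. All of those sets are also *tame*, meaning definable in an o-minimal structure.

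We ask the question behind their design: **when can the hypergradient of a constrained problem be computed, and how much communication does it take?**

**Key challenges.** *(i)* The hypergradient jumps across kinks, so we measure the error at a random $x$. Almost-everywhere differentiability gives no rate even then. Counting kinks gives dimension-dependent bounds, since a solution path can have exponentially many (Gärtner et al., 2012; Mairal and Yu, 2012). *(ii)* A general convex block can be curved and degenerate. It may have no multipliers and no useful notion of active set. *(iii)* The objective couples all blocks and need not be definable. Tameness can therefore be used only within a block, along input curves that may oscillate at every scale.

**Our approach and contributions.** We prove that a definable nonexpansive map increases a Sobolev-type norm of order slightly above one by a factor only slightly above one. This inequality adds over blocks, and strong convexity absorbs the excess. Under Assumption 2.2 below, we obtain the following results.

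*(i) Regularity beyond Lipschitz continuity.* The solution map has a derivative that is Hölder continuous in mean square, uniformly in the number of blocks (Theorem 3.1).

*(ii) A rate for implicit differentiation under all tame block constraints.* Any Clarke Jacobian of the projection, taken at any approximate solution, gives a hypergradient with controlled mean-square error. This yields a number of rounds nearly linear in $\kappa$ (Theorem 3.2).

*(iii) A lower bound for every non-affine block.* Linear dependence on $\kappa$ is necessary in high dimension, even with randomization and local steps (Theorem 3.3). The two bounds differ by a factor $\log\kappa$ at high accuracy.

**Table 1:** Guarantees for differentiating a constrained or nonsmooth lower level.

| | Structure | What the rate relies on | Error |
|---|---|---|---|
| Bertrand et al. (2022) | separable regularizers | nondegeneracy, support identification | pointwise |
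| Grazzi et al. (2024) | piecewise smooth contractions | distance to other pieces | pointwise |
| Kornowski et al. (2024) | linear inequalities | LICQ, exact dual solution | pointwise |
| Zhao et al. (2026), main bound | convex inequalities | LICQ, correct active set | pointwise |
| This paper | products of tame convex sets | a constant of the block family | mean square |

LICQ denotes the linear independence constraint qualification.

**Related work and gaps in the literature.** Bolte et al. (2021, 2022) developed the calculus of nonsmooth implicit and iterative differentiation. The closest quantitative result is that of Grazzi et al. (2024), whose constants can blow up as the solution approaches a kink. To our knowledge, no earlier bound covers general tame blocks uniformly in their number.

Several ingredients have earlier sources. Bourdaud and Meyer (1991) showed that $u\mapsto|u|$ is bounded on $H^s$ for $1<s<3/2$. Gaining regularity from an operator norm close to one is the mechanism of Meyers (1963). The reflected form of the optimality condition goes back to Lions and Mercier (1979). Our lower bound uses repeated folding (Ben-Tal and Nemirovski, 2001; Telgarsky, 2016) and a chain split between clients (Arjevani and Shamir, 2015). It also adapts the block Krylov reduction of Chewi et al. (2023).

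## 2 Algorithm outline

Fix an o-minimal structure on the real field. Readers may replace "definable" by "semialgebraic" throughout.

**Definition 2.1.** A *tame family* $\mathcal K$ consists of nonempty closed convex sets $K_\alpha(s)\subset\mathbb R^d$, with $s\in\mathbb R^{d'}$, such that $\{(\alpha,s,y):y\in K_\alpha(s)\}$ is definable and

$$|\Pi_{K_\alpha(s)}(u)-\Pi_{K_\alpha(s')}(u)|\le|s-s'|\qquad\text{for all }\alpha,s,s',u.$$

The inequality is a normalized form of Assumption 2.1(iii) of Anonymous (2027). It holds trivially for fixed sets.

We scale $h$ so that its strong convexity and smoothness constants have product one.

**Assumption 2.2.** Let $X=[0,1]^n$, $\kappa\ge1$ and $\Lambda\ge2\kappa$. The following hold on $X\times\mathbb R^{\tilde n}$.

(i) *Constraints.* $Y(x)=\prod_{b=1}^N K_{\alpha_b}(s_b(x))\times\mathbb R^{N'}$ for a tame family $\mathcal K$, and the server knows $Y(\cdot)$. The Jacobian of $s=(s_b)_b$ is $\Lambda$-Lipschitz and has norm at most $\Lambda$.

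(ii) *Lower level.* $h$ is twice continuously differentiable. The matrices $A=\nabla^2_{yy}h$ and $B=D_x\nabla_yh$ are $\Lambda$-Lipschitz, with $\kappa^{-1/2}I\preceq A\preceq\kappa^{1/2}I$ and $|B|\le\Lambda$. A point $y^0$ with $|y^0-y(x)|\le\Lambda$ for all $x\in X$ is known.

(iii) *Upper level.* $\nabla f$ is $\Lambda$-Lipschitz and $|\nabla_yf|\le\Lambda$.

No similarity between clients is assumed.

Algorithm 1 differentiates the equation $y=\Pi_{Y(x)}(y-\nabla_yh(x,y))$ at an approximate solution. The method is standard (Bolte et al., 2021; Blondel et al., 2022). Our contribution is its analysis.

---

**Algorithm 1** Federated implicit differentiation at $x$ with tolerance $\tau$

1. Run accelerated projected gradient descent to obtain $\hat y$ with $|\hat y-y(x)|\le\tau$. Each round averages the clients' gradients.
2. Set $\hat u=\hat y-\nabla_yh(x,\hat y)$ and $\hat c=\nabla_yf(x,\hat y)$. Write $\hat A=A(x,\hat y)$ and $\hat B=B(x,\hat y)$.
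3. For each block, choose any $[Q_b\ P_b]$ in the Clarke Jacobian of $(s,u)\mapsto\Pi_{K_{\alpha_b}(s)}(u)$ at $(s_b(x),\hat u_b)$. Form the block-diagonal matrices $P,Q$, with $P=I$ and $Q=0$ on the free coordinates.
4. Compute $\omega$ within distance $\tau$ of the solution of $(I-P+\hat AP)\omega=\hat c$. Each round averages the clients' Hessian-vector products.
5. Return $\hat g=\nabla_xf(x,\hat y)+(Q\,Ds(x)-P\hat B)^\top\omega$.

---

All choices are taken to be measurable, and arithmetic is exact.

## 3 Convergence analysis

In the first two theorems, $c,C>0$ depend only on $\mathcal K$, and

$$\theta=\frac{c}{\sqrt\kappa\,\log(2\kappa)}.$$

**Theorem 3.1.** Suppose Assumption 2.2 holds. Let $x(t)$, $t\in[0,1]$, be an affinely parametrized segment in $X$ of length at most one, and write $y(t)=y(x(t))$. For $0<\eta<1$,

$$\int_0^{1-\eta}|\dot y(t+\eta)-\dot y(t)|^2\,dt\le\Lambda^C\eta^\theta.$$

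**Theorem 3.2.** Suppose Assumption 2.2 holds, and let $x$ be uniform on $X$.

(i) [Error bound] Replace Step 1 of Algorithm 1 by any solver, possibly randomized, with $\mathbb E|\hat y-y(x)|^2\le\tau^2$, where $0<\tau\le1$. Then

$$\mathbb E|\hat g-\nabla F(x)|^2\le n\Lambda^C\tau^\theta.$$

(ii) [Communication complexity] With exact oracles and full participation, Algorithm 1 attains $\mathbb E|\hat g-\nabla F(x)|^2\le\varepsilon\le1$ within

$$R_\varepsilon\le C\kappa\log(2\kappa)\log(n\Lambda/\varepsilon)$$

rounds. Each message contains $O(n+\tilde n)$ numbers.

**Proof sketch.**

*Step 1: Derivatives along definable curves.* Near a definable curve, a definable Lipschitz map has almost the same derivative in the curve's direction, at most times. Otherwise two nearby definable curves would have images that drift apart.

*Step 2: Passing to rough curves.* A covering argument extends this to arbitrary Lipschitz curves. On most short intervals, a small change of the curve's slope makes the directional derivative almost constant. A recursion over scales then gives the composition inequality, Proposition A.4.

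*Step 3: Absorption.* The reflection $2\Pi_{Y(x)}-I$ increases our norm by a factor close to one. The optimality condition contracts it by $1-\Theta(\kappa^{-1/2})$. This proves Theorem 3.1, and a second use of Step 1 proves Theorem 3.2.

For the lower bound we allow a broad class of methods. In each round, every client receives $x$, shared randomness, and all oracle answers from earlier rounds. It then makes at most $n_{\rm loc}$ adaptive calls to its own oracle. A call returns the values, gradients and one Hessian-vector product of $f_i$ and $h_i$ at any point. The output is any measurable function of $x$, the randomness and all answers.

**Theorem 3.3.** Let $K\subset\mathbb R^d$ be nonempty, closed, convex and not affine. Let $\kappa\ge16$, let $m$ be even, and fix $R,n_{\rm loc}\ge1$. There are $N,N'$ such that every randomized $R$-round method has an instance with $n=1$ and $Y=K^N\times\mathbb R^{N'}$ on which

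$$\mathbb E|\hat g-F'(x)|^2\ge e^{-25}e^{-600R/\kappa},\qquad x\sim\mathrm{Unif}[0,1].$$

The instance has a common linear $f_i=f$ and quadratic $h_i$, each with condition number at most $\kappa$. It satisfies Assumption 2.2(ii)–(iii) with $\Lambda=2\kappa$.

**Remark 3.4.** Take $n=1$, $\kappa\ge16$, $\Lambda=2\kappa$ and $\varepsilon\le e^{-50}/\kappa$. For every definable non-affine closed convex $K$, the worst-case number of rounds over $Y=K^N\times\mathbb R^{N'}$ lies between

$$\Omega(\kappa\log(1/\varepsilon))\quad\text{and}\quad O_K(\kappa\log\kappa\,\log(1/\varepsilon)).$$

For a fixed affine set, the residual $\varrho$ in Section A.4 vanishes, so $O(\sqrt\kappa\log(1/\varepsilon))$ rounds suffice.

## 4 Examples

**Fixed blocks.** For fixed $d$ and $r$, the nonempty closed convex subsets of $\mathbb R^d$ described by at most $r$ polynomial inequalities of degree at most $r$ form one tame family. The bounds are therefore uniform over all coefficients, including those for which LICQ or Slater's condition fails. Second-order and semidefinite cones of fixed size are tame. So are exponential and power cones, by Wilkie (1996).

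**Moving blocks.** Translates $K+s$ of a definable closed convex set form a tame family, as do $\ell_1$ balls in $\mathbb R^d$ with radius $\log(1+e^s)$. The projection bounds are Lemmas A.11 and A.9 of Anonymous (2027). A model may have one block per time step, pixel or data point, coupled arbitrarily through $h$. A single high-dimensional ball counts as one block, so our constants may then depend on its dimension.

**Convexity alone is insufficient.** Let $Y$ be the regular $M$-gon inscribed in the unit circle, and let $h=\frac12|y-2(\cos x,\sin x)|^2$, so that $\kappa=1$. The solution alternately rests at a vertex and crosses an edge at speed $2+o(1)$. Each phase lasts $(1+o(1))\pi/M$. With $\eta=\pi/M$, the integral in Theorem 3.1 tends to $4$. Thus no uniform bound holds over all planar convex sets.

## 5 Conclusion

For smooth problems with a strongly convex lower level and tame block constraints, implicit differentiation has a mean-square rate that needs no nondegeneracy and is independent of the number of blocks. Its worst-case communication cost is nearly linear in $\kappa$, and a linear cost is necessary for every non-affine block.

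The factor $\log\kappa$ between the bounds remains open, and we have not estimated the constants attached to $\mathcal K$. The results concern one hypergradient at a random point. They do not give a new rate for finding stationary points of $F$.

## References

Anonymous. Complexity guarantees for heterogeneous federated bilevel optimization with lower-level constraints. Under review at ICLR, 2027.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22, 2016.

A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

Q. Bertrand et al. Implicit differentiation for fast hyperparameter selection in non-smooth convex learning. *JMLR*, 23, 2022.

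M. Blondel et al. Efficient and modular implicit differentiation. *NeurIPS*, 2022.

J. Bolte, T. Le, E. Pauwels, and A. Silveti-Falls. Nonsmooth implicit differentiation for machine-learning and optimization. *NeurIPS*, 2021.

J. Bolte, E. Pauwels, and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. *NeurIPS*, 2022.

G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97, 1991.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20, 2020.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 2012.

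R. Grazzi, M. Pontil, and S. Salzo. Nonsmooth implicit differentiation: Deterministic and stochastic convergence rates. *ICML*, 2024.

G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, and S. Sra. First-order methods for linearly constrained bilevel optimization. *NeurIPS*, 2024.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16, 1979.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Annali della Scuola Normale Superiore di Pisa*, 17, 1963.

Y. Qiu, U. Shanbhag, and F. Yousefian. Zeroth-order methods for nondifferentiable, nonconvex, and hierarchical federated optimization. *NeurIPS*, 2023.

D. A. Tarzanagh, M. Li, C. Thrampoulidis, and S. Oymak. FedNest: Federated bilevel, minimax, and compositional optimization. *ICML*, 2022.

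M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.

Z. Zhao, K.-C. Mo, S.-H. Ho, B. Amos, and K. Wang. A fully first-order layer for differentiable optimization. *ICML*, 2026. arXiv:2512.02494.

## A Appendix

### A.1 Notation and preliminaries

We write $|\cdot|$ for Euclidean norms, operator norms and Lebesgue measure, and $\|\cdot\|$ for the $L^2[0,1]$ norm. Let $\mathcal D_k$ be the dyadic subintervals of $[0,1]$ of length $2^{-k}$. For a Lipschitz curve $u$, let $u_k$ be its piecewise affine interpolant on $\mathcal D_k$. On each such interval $\dot u_k$ is the mean of $\dot u$. Define

$$T_k(u)=\|\dot u-\dot u_k\|^2,\qquad d_k=T_k(u)-T_{k+1}(u)=\|\dot u_{k+1}-\dot u_k\|^2.$$

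We use the following known facts.

**(F1)** Objects described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection (van den Dries, 1998, Chapters 1 and 6).

**(F2)** For a definable family of maps $g:D\to\mathbb R^d$ with $D\subset\mathbb R$, there is one integer $N$ with the following property. Each $D$ splits into at most $N$ points and open intervals, and on each interval $g$ is $C^1$ with monotone coordinates (van den Dries, 1998, Chapters 3 and 7). After enlarging $N$, this gives $\int_D|\dot g|\le N\sup_D|g|$.

**(F3)** Let $\Phi$ be definable and Lipschitz, with Clarke Jacobian $\mathcal J$. For an absolutely continuous curve $z$ and almost every $t$, we have $(\Phi\circ z)'(t)=M\dot z(t)$ for all $M\in\mathcal J(z(t))$. This is Theorem 5.8 of Davis et al. (2020), applied to each coordinate.

**(F4)** Consider a smooth strongly convex function with condition number $\kappa$, plus a closed proper convex function. One proximal gradient step followed by the accelerated method reduces the distance to the minimizer from $r$ to $\tau\le r$ in $O(\sqrt\kappa\log(2\kappa r/\tau))$ gradient evaluations (Beck, 2017, Theorems 10.16 and 10.42).

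**(F5)** Centered and normalized sums of i.i.d. vectors with a density and finite second moments converge to a Gaussian in total variation (Prohorov's theorem; see Bally and Caramellino, 2016).

### A.2 A composition inequality for definable maps

In this subsection, $\Phi$ ranges over a definable family of $1$-Lipschitz maps on $\mathbb R^d$. Its Clarke Jacobians $\mathcal J$ form a definable family by (F1) and Carathéodory's theorem. Unless stated otherwise, constants depend only on the family. In each use of (F1) and (F2), the finitely many numbers and vectors involved are treated as parameters, so the constants are uniform in them.

For a set $\mathcal Z$ of matrices, let

$$\operatorname{osc}(\mathcal Z,V)=\sup_{M,M'\in\mathcal Z}|(M-M')V|,$$

with value zero if $\mathcal Z$ is empty. Fix a compact interval $I$, an affine curve $\ell$ with slope $\sigma$, and $r\ge0$. Define a tube and its oscillation by

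$$\mathcal T=\{\ell(t)+\xi:t\in I,\ |\xi|\le r\},\qquad\Omega=\operatorname{osc}(\mathcal J(\mathcal T),\sigma).$$

For $\delta,\rho\ge0$, let $\mathcal Z(t,\xi)$ be the union of $\mathcal J(\ell(t')+\xi')$ over

$$t'\in I,\qquad|\xi'|\le r,\qquad|t'-t|\le\delta,\qquad|\xi'-\xi|\le\rho.$$

**Lemma A.1.** Let $\xi:D\to\mathbb R^d$, with $D\subset I$, range over a definable family. Then

$$\int_D\operatorname{osc}\big(\mathcal Z(t,\xi(t)),\,\sigma+\dot\xi(t)\big)\,dt\le C(\Omega\delta+\rho),$$

where $C$ depends only on the two families.

*Proof.* Restrict to times at which the integrand is defined and positive. By (F1), select points

$$z_\pm(t)=\ell(t+\delta_\pm(t))+\xi(t)+\zeta_\pm(t),\qquad|\delta_\pm|\le\delta,\quad|\zeta_\pm|\le\rho,$$

admissible in the definition of $\mathcal Z(t,\xi(t))$, and matrices $M_\pm\in\mathcal J(z_\pm)$ that attain at least half of the oscillation.

Fix $\beta=M_0\sigma$ with $M_0\in\mathcal J(\mathcal T)$, and put

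$$\Psi=\Phi(z_+)-\Phi(z_-)-(\delta_+-\delta_-)\beta.$$

Join $z_-$ to $z_+$ by first moving parallel to $\ell$ inside the tube and then changing the offset. By (F3) and the Lipschitz property, $|\Psi|\le2\Omega\delta+2\rho$. Applying (F3) to $z_\pm$ gives, almost everywhere,

$$(M_+-M_-)(\sigma+\dot\xi)=\dot\Psi-\sum_\pm\pm\big[(M_\pm\sigma-\beta)\dot\delta_\pm+M_\pm\dot\zeta_\pm\big].$$

Here $|M_\pm\sigma-\beta|\le\Omega$ and $|M_\pm|\le1$. Take norms, integrate, and apply (F2) to $\Psi$, $\delta_\pm$ and $\zeta_\pm$. ∎

The next lemma applies to curves that need not be definable.

**Lemma A.2.** There are $c_0\in(0,1)$ and $C$ with the following property. Let $\lambda\ge1$, $\delta>0$, $a>0$, $a\ge\Omega/100$ and $\rho=\delta a$. Define

$$\mathcal B_a=\{(t,\xi)\in I\times\mathbb R^d:\operatorname{osc}(\mathcal Z(t,\xi),\sigma+v)>a/\lambda\text{ for all }|v|\le a\}.$$

If $G\subset I$ and the graph of a $c_0a$-Lipschitz map $\xi:G\to\mathbb R^d$ lies in $\mathcal B_a$, then $G$ has outer measure at most $C\sqrt{\lambda\delta|I|}$.

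*Proof.* Let $I_1\subset I$ be an interval containing some $t_1\in G$. Set

$$D=\{t\in I_1:\ (t,\xi')\in\mathcal B_a\text{ for some }\xi'\text{ with }|\xi'-\xi(t_1)|\le c_0a|I_1|\}.$$

Then $G\cap I_1\subset D$. Choose a definable selection $\xi_*(t)$ of $\xi'$ on $D$. By (F2), $D$ has at most $N$ components and $\int_D|\dot\xi_*|\le Nc_0a|I_1|$. The integer $N\ge2$ is independent of $c_0$, which is only a parameter. Take $c_0=N^{-2}$.

The times with $|\dot\xi_*|>a$ have measure at most $|I_1|/N$. At the other times, the integrand of Lemma A.1 for $\xi_*$ exceeds $a/\lambda$. Those times therefore have measure at most $e:=C\lambda\delta$. Hence $G\cap I_1$ is covered by at most $N$ intervals of total length at most $|I_1|/N+e$.

Repeat the argument inside each interval that meets $G$. The definable families do not change. By induction, after $j$ steps $G$ is covered by at most $N^j$ intervals of total length at most $N^{-j}|I|+N^je$.

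If $e\le|I|$, choose $j$ with $N^j\le\sqrt{|I|/e}<N^{j+1}$. The total length is then at most $(N+1)\sqrt{e|I|}$. If $e>|I|$, the claim is trivial. ∎

Now fix a Lipschitz curve $u:[0,1]\to\mathbb R^d$ and $\lambda\ge2$. For $I\in\mathcal D_k$, let $\sigma_I$ be the slope of $u_k$ on $I$, and define

$$r_I=\sum_{j\ge k}2^{-j/2}\|\dot u_{j+1}-\dot u_j\|_{L^2(I)},\qquad\mathcal T_I=\{u_k(t)+\xi:t\in I,\ |\xi|\le r_I\}.$$

The $j$th summand bounds $\sup_I|u_{j+1}-u_j|$, because this difference vanishes on the level-$j$ grid. Thus $u(I)\subset\mathcal T_I$. For $I'\subset I$ with $I'\in\mathcal D_{k'}$, we also get

$$\sup_I|u_{k'}-u_k|+r_{I'}\le r_I,\qquad\mathcal T_{I'}\subset\mathcal T_I.\tag{1}$$

The Minkowski and Cauchy–Schwarz inequalities give

$$\sum_{I\in\mathcal D_k}\frac{r_I^2}{|I|}\le C\sum_{j\ge k}2^{-(j-k)/2}d_j.\tag{2}$$

The central quantity is the cost of moving the slope to a direction in which $\Phi$ is almost affine:

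$$E_I=\min_V\big\{|V-\sigma_I|+\lambda\operatorname{osc}(\mathcal J(\mathcal T_I),V)\big\},\qquad\mathcal E_k=\sum_{I\in\mathcal D_k}|I|E_I^2.$$

Taking $V=0$ shows that $\mathcal E_k\le\|\dot u\|^2$.

**Lemma A.3.** There is an integer $J$, independent of $u$, with $4\le J\le C\log\lambda$ and

$$\mathcal E_{k+J}\le\frac14\mathcal E_k+C\sum_{j=k}^{k+J-1}d_j+C\sum_{j\ge k+J}2^{-(j-k-J)/2}d_j\qquad(k\ge0).$$

*Proof.* Fix $I\in\mathcal D_k$. We apply Lemma A.2 to $\mathcal T_I$ with $\delta=2^{-J}|I|$. The oscillation is a seminorm in $V$ bounded by $2|V|$, so $\Omega\le2E_I$.

On $I$, put $\xi=u_{k+J}-u_k$. Let $I'(t)\in\mathcal D_{k+J}$ contain $t$, ignoring grid points, and set

$$W(t)=\sup_{t'\in I\setminus\{t\}}\frac{|\xi(t')-\xi(t)|}{|t'-t|}+\frac{r_{I'(t)}}\delta.$$

The Hardy–Littlewood maximal inequality gives

$$\int_IW^2\le C\int_I|\dot u_{k+J}-\dot u_k|^2+2\sum_{I'\subset I,\ I'\in\mathcal D_{k+J}}\frac{r_{I'}^2}{|I'|}.\tag{3}$$

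We have $|\sigma_{I'(t)}-\sigma_I|\le W(t)$. Choosing $V=\sigma_I$ and using (1),

$$E_{I'(t)}\le W(t)+\lambda\Omega.\tag{4}$$

If $W(t)\ge\lambda\Omega$, this is at most $2W(t)$.

Otherwise, let $a$ be the smallest number $2^i\Omega/100$, $i\ge0$, with $c_0a\ge W(t)$. Then $a\le\Omega/100+2W(t)/c_0$, and at most $C\lambda$ values of $a$ occur. By (1) and $W(t)\le a$,

$$\mathcal J(\mathcal T_{I'(t)})\subset\mathcal Z(t,\xi(t))\qquad\text{for }\rho=\delta a.$$

Consequently, if $(t,\xi(t))\notin\mathcal B_a$, then

$$E_{I'(t)}\le W(t)+2a\le CW(t)+\Omega/50.$$

The map $\xi$ is $c_0a$-Lipschitz on $\{W\le c_0a\}$. Lemma A.2 and a union bound over $a$ show that the remaining times have measure at most $C\lambda^{3/2}2^{-J/2}|I|$. Using (4) at those times,

$$\int_IE_{I'(t)}^2\,dt\le C\int_IW^2+\Big(\frac1{1250}+C\lambda^{7/2}2^{-J/2}\Big)|I|\Omega^2.$$

Take $J$ to be $\lceil7\log_2\lambda\rceil$ plus a large constant. The last term is then at most $|I|\Omega^2/16\le|I|E_I^2/4$. Sum over $I$ and use (2) and (3). ∎

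**Proposition A.4.** There are $c,C>0$ such that the following holds for $0<\chi\le1/4$ and $\gamma=1+c\chi/\log(1/\chi)$. Let $(w_k)$ be positive and summable, with $w_0=1$ and $\gamma^{-1}\le w_{k+1}/w_k\le\gamma$. Put $\Sigma(u)=\sum_kw_kT_k(u)$. Every Lipschitz curve $u$ satisfies

$$\Sigma(\Phi\circ u)\le(1+\chi)\Sigma(u)+C\log(1/\chi)\|\dot u\|^2.$$

*Proof.* Take $\lambda^2=3/\chi$. For $I\in\mathcal D_k$, let $V$ attain $E_I$, and fix $M_0\in\mathcal J(\mathcal T_I)$. By (F3), almost everywhere on $I$,

$$|(\Phi\circ u)'-M_0V|\le|\dot u-V|+\operatorname{osc}(\mathcal J(\mathcal T_I),V).$$

Square this using $(a+b)^2\le(1+\lambda^{-2})(a^2+\lambda^2b^2)$. Next use

$$\int_I|\dot u-V|^2=\int_I|\dot u-\sigma_I|^2+|I|\,|\sigma_I-V|^2.$$

Since the mean is the best constant approximation in $L^2(I)$, summing over $I$ yields

$$T_k(\Phi\circ u)\le(1+\chi/3)\big(T_k(u)+\mathcal E_k\big).\tag{5}$$

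Choose $c$ so that $\gamma^J\le2$. Then $w_{k+J}\le2w_k$ and $\gamma\le2^{1/4}$. Multiply Lemma A.3 by $w_{k+J}$ and sum over $k$. Using $\mathcal E_k\le\|\dot u\|^2$ for $k<J$, we obtain

$$\sum_kw_k\mathcal E_k\le\frac12\sum_kw_k\mathcal E_k+CJ\Big(\|\dot u\|^2+\sum_kw_kd_k\Big).$$

All sums are finite. Summation by parts gives $\sum_kw_kd_k\le T_0(u)+(\gamma-1)\Sigma(u)$. For small $c$, it follows that

$$\sum_kw_k\mathcal E_k\le CJ\|\dot u\|^2+(\chi/3)\Sigma(u).$$

Combine this with (5) and $(1+\chi/3)^2\le1+\chi$. ∎

### A.3 Proof of Theorem 3.1

Here and in Section A.4, $\lesssim$ hides a factor $\Lambda^C$, with $C$ depending only on $\mathcal K$.

The projected gradient map with step $\kappa^{-1/2}$ is a $(1-1/\kappa)$-contraction in $y$ and is $2\Lambda$-Lipschitz in $x$. Hence $y(\cdot)$ is $2\kappa\Lambda$-Lipschitz. Along the segment, define

$$u=y-\nabla_yh(x,y),\qquad v=y+\nabla_yh(x,y).$$

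Optimality gives $v=2\Pi_{Y(x)}(u)-u$. Put $\chi=1/(4\sqrt\kappa)$. Fix $k_0\ge0$ and use the weights $w_k=\gamma^{k_0-|k-k_0|}$.

*The constraints.* The maps

$$\Phi_{\alpha,\chi}(\bar s,u)=(1+\chi)^{-1/2}\big(2\Pi_{K_\alpha(\sqrt\chi\,\bar s/2)}(u)-u\big)$$

form one definable family. They are $1$-Lipschitz by Definition 2.1, nonexpansiveness of reflections, and Cauchy–Schwarz.

Apply Proposition A.4 to each curve $(2s_b/\sqrt\chi,u_b)$. Every term in that inequality is additive over blocks, and $v=u$ on the free coordinates. Since $T_k(s)\le\Lambda^24^{-k}$,

$$\Sigma(v)\le(1+\chi)^2\Sigma(u)+\Lambda^C.\tag{6}$$

*The objective.* On $I\in\mathcal D_k$, freeze $A$ and $B$ at one point of the solution path, and call the frozen Hessian $A_I$. Both matrices are Lipschitz along the path. Differentiating $u,v$ and subtracting means gives

$$\dot u-\dot u_k=(I-A_I)(\dot y-\dot y_k)+e,\qquad\dot v-\dot v_k=(I+A_I)(\dot y-\dot y_k)-e,$$

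where $|e|\lesssim2^{-k}$. Moreover,

$$|(I-A_I)(I+A_I)^{-1}|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le1-4\chi.$$

Young's inequality now gives

$$T_k(u)\le(1+\chi)(1-4\chi)T_k(v)+\Lambda^C4^{-k}.\tag{7}$$

*Absorption.* We have $(1+\chi)^3(1-4\chi)\le e^{-\chi}$. Also, $\Sigma(v)$ is finite because the weights are summable. Thus (6) and (7) imply $\Sigma(u)+\Sigma(v)\lesssim1$, uniformly in $k_0$. Keep only the term $k=k_0$, and use $y=(u+v)/2$. For every $k$,

$$T_k(u)+T_k(y)\lesssim2^{-\theta_0k},\qquad\theta_0=\log_2\gamma\ge\frac{c'}{\sqrt\kappa\log(2\kappa)}.\tag{8}$$

Finally, $\dot y_k(t+\eta)=\dot y_k(t)$ outside a set of measure at most $2^k\eta$. The integral in the theorem is therefore $\lesssim T_k(y)+2^k\eta$. Taking $2^{-k}$ within a factor two of $\sqrt\eta$ gives the bound $\eta^{\theta_0/2}$. We fix the constant in $\theta$ so that $\theta\le\theta_0/8$. ∎

### A.4 Proof of Theorem 3.2

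**(i)** Fix a coordinate $i$, the other coordinates of $x$, and the solver's randomness. Dots denote derivatives in $t=x_i$. Put $z=(s,u)$ and $\hat z=(s,\hat u)$, and define the residual

$$\varrho=Q\dot s+P\dot u-\dot y.$$

Consider one block $b$ and one $I\in\mathcal D_k$. Let $\ell$ be the affine interpolant of $z_b$ on $I$, with slope $\sigma$. Let $\Theta(t,\rho)$ be the oscillation, in direction $\sigma$, of the projection's Clarke Jacobians on the ball of radius $\rho$ about $\ell(t)$.

The joint projection map is $\sqrt2$-Lipschitz. After rescaling it, Lemma A.1 with $\delta=0$, $\xi=0$ and $r=\rho$ gives

$$\int_I\Theta(t,\rho)\,dt\le C\rho,\qquad\Theta\le C|\sigma|.$$

Both $z_b(t)$ and $\hat z_b(t)$ lie within $\rho(t)=|z_b-\ell|+|\hat z_b-z_b|$ of $\ell(t)$. By (F3),

$$|\varrho_b|\le\Theta(t,\rho(t))+C|\dot z_b-\sigma|.$$

For any $\rho_0>0$, split according to whether $\rho(t)\le\rho_0$ and use Markov's inequality:

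$$\int_I\Theta(t,\rho(t))\,dt\le C\rho_0+\frac{C|\sigma|}{\rho_0}\int_I\rho.$$

Optimizing $\rho_0$ and applying Cauchy–Schwarz gives

$$\int_I\Theta(t,\rho(t))^2\,dt\le C|I|^{-1/2}\big(|I||\sigma|^2\big)^{3/4}\Big(\int_I\rho^2\Big)^{1/4}.$$

Sum over intervals and blocks with Hölder's inequality. Since $\|z-z_k\|\le2^{-k}T_k(z)^{1/2}$,

$$\|\varrho\|^2\le CT_k(z)+C\|\dot z\|^{3/2}\big(T_k(z)^{1/2}+2^k\|\hat z-z\|\big)^{1/2}.$$

Now use (8), the bound on $T_k(s)$, and $|\hat z-z|\lesssim|\hat y-y|$. Average over the fixed variables with Jensen's inequality. Taking $2^{-k}$ within a factor two of $\sqrt\tau$,

$$\mathbb E|\varrho|^2\lesssim2^{-\theta_0k/4}+(2^k\tau)^{1/2}\lesssim\tau^{\theta_0/8}.\tag{9}$$

Next let $H=I-P+P\hat A$. Jacobians of a convex projection are symmetric with spectrum in $[0,1]$. Limits and convex combinations preserve this property, so $P$ has it.

Suppose $Hv=w$. Then $v-w=P(v-\hat Av)$, and $P^2\preceq P$ gives $\langle v-w,w-\hat Av\rangle\ge0$. Hence $\kappa^{-1/2}|v|\le(1+\sqrt\kappa)|w|$, so $|H^{-1}|\le2\kappa$.

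Since $\dot u=(I-A)\dot y-Be_i$, the definition of $\varrho$ gives

$$Q\dot s-P\hat Be_i=H\dot y+\varrho+e,\qquad|e|\lesssim|\hat y-y|.$$

Take the inner product with $\omega^*=H^{-\top}\hat c$, and compare with $\partial_iF=\partial_{x_i}f+\langle\nabla_yf,\dot y\rangle$. We obtain

$$|\hat g_i-\partial_iF|\lesssim|\varrho|+|\hat y-y|+\tau.$$

Square, use (9), and sum over $i$.

**(ii)** Define $\psi(\nu)=\frac12\langle\nu,(P^\dagger-I)\nu\rangle$ on the range of $P$, and $\psi=+\infty$ elsewhere. This function is convex, is known to the server, and has proximal map $P$. The minimizer of

$$\tfrac12\langle\nu,\hat A\nu\rangle-\langle\hat c,\nu\rangle+\psi(\nu)$$

satisfies $\nu=P(\nu+\hat c-\hat A\nu)$. Therefore $\omega^*=\nu+\hat c-\hat A\nu$ and $|\nu|\le2\kappa\Lambda$.

By (F4), Steps 1 and 4 each take $O(\sqrt\kappa\log(\Lambda/\tau))$ rounds. The other steps take $O(1)$ rounds. Choose $\tau=(\varepsilon/(n\Lambda^C))^{1/\theta}$ and apply part (i). ∎

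### A.5 Proof of Theorem 3.3

Notation in this subsection is local. Put

$$\beta=\frac{\sqrt\kappa}2,\qquad q=\frac{\beta-1}{\beta+1},\qquad M=4R+1,\qquad D=\Big\lceil\log_2\kappa+\frac{15M}{\sqrt\kappa}\Big\rceil.$$

For $\kappa\ge16$ we have $\log(1/q)\le5/\sqrt\kappa$. It follows that

$$2^{-D}q^{-2M}\le1/\kappa,\qquad q^{2D}\ge e^{-22-600R/\kappa}.\tag{10}$$

*Step 1: A number that is hard to learn.* Take the cycle $\mathbb Z/2M\mathbb Z$. Give the edge $\{M,M+1\}$ weight $+1$ or $-1$, called the sign of the cycle, and give all other edges weight one. Its two alternating perfect matchings define symmetric involutions.

Take one distinguished cycle with unknown sign, together with $N_1$ cycles of each sign. Let $U_1,U_2$ be the direct sums of the involutions, acting on $\mathbb R^{N'}$. The first basis vector $\mathbf e$ is vertex $0$ of the distinguished cycle. For a uniformly random orthogonal matrix $O$ fixing $\mathbf e$, set

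$$H_i=\frac{\beta+\beta^{-1}}2I-\frac{\beta-\beta^{-1}}2OU_iO^\top,\qquad H=\frac{H_1+H_2}2.$$

Each $H_i$ has eigenvalues $\beta^{\pm1}$. On the infinite path, the operator corresponding to $H$ has inverse kernel $q^{|j-j'|}$, as substitution confirms. Periodizing with the unknown sign gives

$$\langle\mathbf e,H^{-1}\mathbf e\rangle=a_\pm:=\sum_{l\in\mathbb Z}(\pm1)^lq^{2M|l|},\qquad a_+-a_-\ge4q^{2M}.$$

By (10), $\lambda:=2^{1-D}/(a_+-a_-)\le1/\kappa$.

*Step 2: Folding on half-lines.* Split $\mathbb R^{2D+2}$ into coordinate pairs indexed by $k=0,\dots,D$. In pair $k$, let $e_k=(1,1)/\sqrt2$ and $o_k=(1,-1)/\sqrt2$. Define

$$S=q\sum_{k<D}\big(o_{k+1}e_k^\top+e_ko_{k+1}^\top\big),\qquad A_0=(I-S)(I+S)^{-1},\qquad b=-(I+S)^{-1}\sum_{k=1}^D(q/2)^ko_k.$$

Since $|S|=q$, the spectrum of $A_0$ lies in $[1/\beta,\beta]$. For $\zeta\in\mathbb R_+^{2D+2}$ and $z\in\mathbb R^{N'}$, write $v=x+\lambda(z_1-a_+)$. Let $f^0=\langle o_D,\zeta\rangle$ and

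$$h_i^0=\tfrac12\langle\zeta,A_0\zeta\rangle-\langle b+vo_0,\zeta\rangle+\tfrac14v^2+\tfrac12\langle z,H_iz\rangle-z_1.$$

Half of the clients have type $i=1$ and half have type $i=2$. The terms involving $\lambda$ perturb the Hessian by at most $2/\kappa$, so its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. The mixed derivative has norm at most $2$.

For fixed $v$, the minimizer in $\zeta$ is the positive part of the solution of

$$u=S\operatorname{abs}(u)+(I+S)(b+vo_0),$$

where $\operatorname{abs}$ acts coordinatewise. Indeed, this equation is equivalent to the optimality condition $A_0u_++(u-u_+)=b+vo_0$.

Because $So_0=0$ and $\operatorname{abs}(\sum_kv_ko_k)=\sum_k|v_k|e_k$, the solution is

$$u=\sum_kv_ko_k,\qquad v_0=v,\qquad v_{k+1}=q|v_k|-(q/2)^{k+1}.$$

In particular, $\langle o_k,\zeta\rangle=v_k/2$. After minimizing in $\zeta$, the derivative of the objective in $v$ is $-\langle o_0,\zeta\rangle+v/2=0$. Hence $z=H^{-1}\mathbf e$. Thus $v=x$ for the positive sign and $v=x-2^{1-D}$ for the negative sign. The solution has norm at most $2+\beta$.

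Let $\phi(v)=2|v|-1$. The implicit objective is $\frac12(q/2)^D\phi^{\circ D}(v)$. On $[-1,1]$, its slope alternates between $\pm q^D/2$ on intervals of length $2^{1-D}$. The two signs therefore give opposite derivatives, and

$$\|F_+'-F_-'\|^2=q^{2D}.\tag{11}$$

*Step 3: Replacing half-lines by $K$.* Choose a relative interior point of $K$ and a nearest relative boundary point $\bar y$. A relative ball in $K$ touches $\bar y$, so the tangent cone there is a relative half-space. Let $\nu$ be its inner unit normal.

Replace each coordinate $\zeta_j$ by $\langle\nu,\xi_j\rangle$, where $\xi_j\in\sqrt{N_0}(K-\bar y)$. Add $\frac12\sum_j|\xi_j-\langle\nu,\xi_j\rangle\nu|^2$ to the lower-level objective. Call the resulting functions $h_i^1,f^1$.

As $N_0$ grows, these sets increase and their union is dense in the half-space. By strong convexity, the minimizers converge to those of Step 2. They are uniformly Lipschitz in $x$, so they converge uniformly and their derivatives converge weakly in $L^2$. By (11) and weak lower semicontinuity, for large $N_0$,

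$$\|F_+'-F_-'\|^2\ge q^{2D}/2,\tag{12}$$

and the solutions have norm at most $2\kappa$.

Minimizing over $z$ with $z_1$ fixed replaces $\langle z,Hz\rangle$ by $z_1^2/a_\pm$. Thus $N_0$ and $F_\pm$ are independent of $O$ and $N_1$.

To remove the dilation, take $N_0$ copies $y^c\in K^{2D+2}$ and set

$$h_i=\frac1{N_0}\sum_ch_i^1\big(x,\sqrt{N_0}(y^c-\bar y),z\big),$$

where $\bar y$ is subtracted in each block. Define $f$ in the same way. This preserves the bounds on the Hessians, the mixed derivative and $\nabla f$. By symmetry and uniqueness, all copies agree at the solution, so (12) still holds. Take $y^0=(\bar y,\dots,\bar y,0)$.

*Step 4: What a method can observe.* Each oracle call can be answered with two products with $OU_iO^\top$. There are at most $J=2mRn_{\rm loc}$ products. Process type-1 clients before type-2 clients in each round. This gives $2R$ phases, each using one matrix.

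Let $g_0=\mathbf e$, and let $g_1,\dots,g_J$ be independent standard Gaussian vectors. Let $\Gamma$ collect the numbers $\langle g_j,Wg_{j'}\rangle$, where $W$ ranges over words of length at most $4R$ in $U_1,U_2$. We claim that the output can be sampled from $\Gamma$ without knowing the sign.

Reveal $O$ gradually through orthonormal lists satisfying $O\hat\varphi_l=\varphi_l$, starting from $\hat\varphi_1=\varphi_1=\mathbf e$. Given the history, $O$ is uniform subject to these equations. Answer the $j$th query in two moves.

1. If the query has a component orthogonal to all $\varphi_l$, normalize and append it. Its preimage is a uniform unit vector orthogonal to all $\hat\varphi_l$. Generate it by projecting and normalizing $g_j$.
2. The query's preimage $\hat z$ is now a known combination of the $\hat\varphi_l$. If $U_i\hat z$ has a component orthogonal to them, normalize and append it. Draw its image uniformly among unit vectors orthogonal to the existing $\varphi_l$. Return $\sum_l\langle\hat\varphi_l,U_i\hat z\rangle\varphi_l$.

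In phase $p$, each $\hat\varphi_l$ is a known combination of vectors $Wg_j$, where $W$ is a subproduct of $U_{i_p}\cdots U_{i_1}$. This collection is closed under the current matrix because $U_{i_p}^2=I$. All required inner products are therefore determined by $\Gamma$, which proves the claim.

*Step 5: The sign remains hidden.* Condition on the restrictions $g^0$ of the Gaussian vectors to the distinguished cycle. A word of length at most $4R$ starting from $\mathbf e$ never crosses the signed edge. Hence the entries of $\Gamma$ involving $g_0$ do not depend on the sign.

The other entries have the form $\Gamma_\pm(g^0)+\Xi$. Here $\Gamma_\pm$ is the quadratic map giving one cycle's contribution, and $\Xi$ is a sum of $N_1$ independent copies of $\Gamma_+(g)+\Gamma_-(g')$.

Let $\mathcal V$ be the span of the ranges of $\Gamma_+$ and $\Gamma_-$. The polynomial map $(g,g')\mapsto\Gamma_+(g)+\Gamma_-(g')$ vanishes at zero and its range spans $\mathcal V$. The ranges of its differentials therefore also span $\mathcal V$. The sum of $\dim\mathcal V$ copies has a surjective differential somewhere, hence almost everywhere. Its law thus has a density on $\mathcal V$.

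By (F5), translating $\Xi$ by a fixed vector in $\mathcal V$ changes its law by $o(1)$ in total variation, as $N_1\to\infty$ through multiples of $\dim\mathcal V$. Dominated convergence over $g^0$ shows that, for large $N_1$, the two laws of $\Gamma$ are within total variation $1/2$. By Step 4, so are the two output laws, for every method and every $x$.

Since $(g-a)^2+(g-b)^2\ge(a-b)^2/2$,

$$\frac12\sum_\pm\mathbb E_\pm|\hat g-F_\pm'(x)|^2\ge\frac18|F_+'(x)-F_-'(x)|^2.$$

Integrate over $x$ and use (12) and (10). The average error is at least $q^{2D}/16\ge e^{-25-600R/\kappa}$. Some fixed sign and rotation give at least this error. ∎
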